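# A short proof of the ordering of partial correlations in singly connected Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A d-connecting path carries information about the strength of a dependence as well as its presence. Chaudhuri and Richardson showed that, in a singly connected Gaussian DAG, the squared partial correlations of two variables are ordered according to the position of the conditioning set relative to the path joining them. We give a short, self-contained proof of this theorem. After conditioning, the non-colliders on the path form a Gaussian chain described by the resistances and conductances of a ladder network. The reciprocal of the squared correlation between its ends is a polynomial in these parameters with nonnegative coefficients, and the ordering moves every parameter in the same direction.

## 1 Introduction

The d-separation criterion identifies the conditional independences implied by a DAG, but does not compare the dependences that remain. For singly connected Gaussian DAGs, Chaudhuri and Richardson [3] supplied such a comparison. They defined a graphical relation $\prec$ on conditioning sets and showed that $Z^{(1)}\prec Z^{(2)}$ implies $\rho^2_{AC|Z^{(1)}}\le\rho^2_{AC|Z^{(2)}}$.

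Their argument starts from five canonical graphs, handled by sign calculations for differences and derivatives of rational functions. It then exchanges conditioning vertices one at a time, reducing each exchange to a canonical graph. Paths with no collider, one collider and several colliders are treated separately, as are sets of unequal size.

The closest later work is by Chaudhuri [2], who proves the one-vertex comparisons under general conditional independence hypotheses. Whole sets are compared there for undirected trees, while for DAGs the proposed method is again successive exchange. Peña [7] factorizes the partial covariance along the path and shows that conditioning cannot reverse its sign. Related comparisons appear in [1], [4] and [6], which we know only through the accounts in [2] and [7].

In this paper we treat the whole conditioning set at once. One canonical example suffices, and it is solved by a linear recursion with nonnegative coefficients. There are no derivatives, no exchanges, and no cases according to the number of colliders or the sizes of the sets.

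The tools are classical. Splitting the evidence at a vertex into the parts above and below it comes from Pearl's belief propagation [8], and is also used in [7]. The correspondence between Gaussian models and electrical networks is well known (see [9]), and our recursion is the usual one for the voltages along a ladder. Our contribution is to observe that these tools give the ordering directly.

Section 2 fixes notation and Section 3 presents the ladder, with its proof in the Appendix. Section 4 recalls the ordering, Section 5 reduces a singly connected DAG to a ladder, and Section 6 proves the theorem. Sections 7 and 8 comment on its scope.

## 2 Initial definitions

Let $G=(V,E)$ be a *singly connected* DAG, that is, one whose skeleton is a tree. We identify vertices with random variables satisfying

$$v=\sum_{u\in pa(v)}b_{vu}\,u+\epsilon_v ,$$

where the errors $\epsilon_v\sim N(0,\tau_v^2)$ are independent. As in [3], $\tau_v^2>0$ and $b_{vu}\ne0$ on every edge. We write $\sigma_{uv|Z}$ for the conditional covariance and

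$$\rho^2_{AC|Z}=\frac{\sigma^2_{AC|Z}}{\sigma_{AA|Z}\,\sigma_{CC|Z}},\qquad A\neq C,\quad A,C\notin Z .$$

Gaussian conditional covariances do not depend on the value conditioned on, so we may always condition on $Z=0$. All conditional means are then zero.

A vertex is a *collider* on a path if two edges of the path point into it. We call all other vertices of the path, including its endpoints, *non-colliders*. We need only the following case of the soundness of d-separation [5]: if $u\notin S\cup W$, $S\cap W=\emptyset$, and the path from $u$ to each vertex of $W$ has a non-collider in $S$, then $u\perp\!\!\!\perp W\mid S$.

Throughout, $1/0=\infty$ and $1/\infty=0$.

## 3 A canonical example

A nondegenerate Gaussian vector $(y_0,\dots,y_m)$, $m\ge1$, is a *ladder* if its density is proportional to $e^{-Q/2}$, where

$$Q=\sum_{j=1}^m\frac{(y_j-y_{j-1})^2}{r_j}+\sum_{j=0}^m g_j\,y_j^2,\qquad 0<r_j\le\infty,\quad 0\le g_j<\infty. \tag{1}$$

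One may picture $r_j$ as a resistance between successive nodes and $g_j$ as a conductance from node $j$ to the ground.

**Lemma 3.1.** *In a ladder, $\rho^2_{y_0y_m}=0$ if some $r_j$ is infinite. Otherwise $1/\rho^2_{y_0y_m}=P_m(r,g)$, where $P_m$ is a polynomial with nonnegative coefficients that depends only on $m$. Hence increasing any of the $r_j$ and $g_j$ cannot increase $\rho^2_{y_0y_m}$.*

In other words, both resistance along the line and leakage from it weaken the dependence between its ends.

## 4 The ordering on conditioning sets

We recall the definitions of [3]. Let $\pi$ be the path from $A$ to $C$. For $z\in V$ let $x_z^*$ be the vertex of $\pi$ closest to $z$. The *route* $R(z)$ is the path from $x^*_z$ to $z$, endpoints included. It is the intersection of the paths from $A$ to $z$ and from $C$ to $z$.

Conditioning sets are subsets of

$$\mathcal Z=\{z\in V\setminus\{A,C\}: R(z)\text{ has no collider}\},$$

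the vertices that lie on $\pi$ or are d-connected to it given $\emptyset$. A vertex $z\in\mathcal Z$ has class

- $c\text{-}c$ if $x_z^*$ is a collider on the path from $A$ to $z$ or on the path from $C$ to $z$;
- $c\text{-}nc$ if $x_z^*$ is a collider on neither of these, but is a collider on $\pi$;
- $nc$ otherwise.

This splits each $Z\subseteq\mathcal Z$ into $Z_{c\text{-}c}$, $Z_{c\text{-}nc}$ and $Z_{nc}$.

The *nearest* vertices of a set $S$ are $N(S)=\{z\in S:R(z)\cap S=\{z\}\}$. A pair $(S',S)$ is a *total further-nearer pair* if

(a) the route of every vertex of $S'$ meets $S$, and

(b) every vertex of $S$ lies on the route of some vertex of $S'$.

Finally, $Z^{(1)}\prec Z^{(2)}$ means that

$$\big(N(Z^{(2)}_{nc}),N(Z^{(1)}_{nc})\big),\quad \big(N(Z^{(1)}_{c\text{-}c}),N(Z^{(2)}_{c\text{-}c})\big),\quad \big(N(Z^{(1)}_{c\text{-}nc}),N(Z^{(2)}_{c\text{-}nc})\big)$$

are all total further-nearer pairs.

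We shall use only (a), and when it holds we say that $S$ *screens* $S'$. Screening is transitive, because $z'\in R(z)$ implies $R(z')\subseteq R(z)$. Also, $S$ and $N(S)$ screen each other. Thus $Z^{(1)}\prec Z^{(2)}$ implies

$$Z^{(1)}_{nc}\text{ screens }Z^{(2)}_{nc},\qquad Z^{(2)}_{c\text{-}c}\text{ screens }Z^{(1)}_{c\text{-}c},\qquad Z^{(2)}_{c\text{-}nc}\text{ screens }Z^{(1)}_{c\text{-}nc}. \tag{2}$$

## 5 Two facts about singly connected DAGs

For $x\in\pi$, divide the vertices $z$ with $x_z^*=x$ into two *blocks*. The upper block $U_x$ consists of those whose route contains a parent of $x$. The lower block $D_x$ consists of $x$ and those whose route contains a child of $x$.

Let $d(x)$ be the number of parents of $x$ on $\pi$, so that $d(x)=2$ exactly for the colliders. By the definitions in Section 4, the class of $z\in\mathcal Z$ is determined by its block:

$$\begin{array}{c|ccc} & d(x)=0 & d(x)=1 & d(x)=2\\ \hline z\in U_x & nc & c\text{-}c & c\text{-}c\\ z\in D_x & nc & nc & c\text{-}nc\end{array} \tag{3}$$

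**Lemma 5.1.** *If $S,S'\subseteq\mathcal Z\cap(U_x\cup D_x)$ and $S$ screens $S'$, then $\sigma_{xx|S}\le\sigma_{xx|S'}$.*

*Proof.* If $x\in S$ the left side is zero. Otherwise, the path from $x$ to any $z\in S'\setminus S$ is $R(z)$, which meets $S$ and has no collider. So $x\perp\!\!\!\perp S'\setminus S\mid S$, and $\sigma_{xx|S}=\sigma_{xx|S\cup S'}\le\sigma_{xx|S'}$. □

Let $y_0=A,y_1,\dots,y_m=C$ be the non-colliders of $\pi$, in order. Colliders cannot be adjacent, so $y_{j-1}$ and $y_j$ are joined either by an edge or through a single collider.

Multiplying variables by nonzero constants changes no squared partial correlation. Walking from $A$ to $C$, we may rescale each vertex so that the edge just crossed has any prescribed nonzero coefficient. We give the coefficient $-1$ to each edge entering a collider from the side of $A$, and $+1$ to all other edges of $\pi$. This choice does not depend on the conditioning set.

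For $x\in\pi$ write $x=s_x+e_x$, where $s_x$ is the contribution of the parents of $x$ on $\pi$. Thus $s_x=0$ if $d(x)=0$, $s_x$ is the parent on $\pi$ if $d(x)=1$, and $s_x=y_j-y_{j-1}$ if $y_{j-1}\to x\leftarrow y_j$. The remainder $e_x$ is $\epsilon_x$ plus a linear function of $U_x$.

The pair $(U_x,e_x)$ depends only on the errors of $U_x\cup\{x\}$. None of these vertices is an ancestor of a parent of $x$ on $\pi$, so $(U_x,e_x)$ is independent of $s_x$. For a conditioning set $Z$ we may therefore put

$$t_x=\operatorname{Var}(e_x\mid Z\cap U_x)=\sigma_{xx|Z\cap U_x}-\operatorname{Var}(s_x),\qquad \lambda_x=\frac1{\sigma_{xx|Z\cap D_x}}-\frac1{\sigma_{xx}}. \tag{4}$$

Here $0<t_x<\infty$ and $0\le\lambda_x\le\infty$, with $\lambda_x=\infty$ exactly when $x\in Z$. In words, $t_x$ is the unexplained noise entering $x$ from above, and $\lambda_x$ is the precision with which $x$ is observed from below.

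**Lemma 5.2.** *Suppose $Z\subseteq V$ contains no $y_j$. Given $Z=0$, the vector $(y_0,\dots,y_m)$ is a ladder with*

$$g_j=\begin{cases}\lambda_{y_j}+1/t_{y_j}&\text{if }d(y_j)=0,\\ \lambda_{y_j}&\text{if }d(y_j)=1,\end{cases} \tag{5}$$

$$r_j=\begin{cases}t_x&\text{if an edge with head }x\text{ joins }y_{j-1}\text{ and }y_j,\\ t_x+1/\lambda_x&\text{if }y_{j-1}\to x\leftarrow y_j.\end{cases} \tag{6}$$

*Proof.* Group the factors of the joint density $\prod_v p(v\mid pa(v))$ by blocks. The set $U_x$ contains all parents of its members, so its factors multiply to $p(U_x)$. The factor of $x$ is $p(e_x\mid U_x)$, evaluated at $e_x=x-s_x$. The members of $D_x\setminus\{x\}$ have all their parents in $D_x$ and are not ancestors of $x$, so their factors multiply to $p(D_x\setminus\{x\}\mid x)$. The joint density is therefore

$$\prod_{x\in\pi}p(U_x,\ e_x=x-s_x)\;p(D_x\setminus\{x\}\mid x).$$

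Each variable off $\pi$ occurs in just one factor of this product. Set $Z=0$ and integrate out the remaining variables off $\pi$. Up to a constant, the first factor at $x$ becomes

$$p(e_x=x-s_x\mid Z\cap U_x=0)\ \propto\ \exp\Big(-\frac{(x-s_x)^2}{2t_x}\Big). \tag{7}$$

The second becomes a constant if $x\in Z$. If $x\notin Z$, by Bayes' rule it becomes

$$p(Z\cap D_x=0\mid x)\ \propto\ \frac{p(x\mid Z\cap D_x=0)}{p(x)}\ \propto\ \exp\Big(-\frac{\lambda_xx^2}{2}\Big). \tag{8}$$

A collider $x$ has no child on $\pi$, so it occurs only in its own two factors. Eliminating it leaves a constant times

$$\exp\Big(-\frac{s_x^2}{2(t_x+1/\lambda_x)}\Big),\qquad s_x=y_j-y_{j-1}. \tag{9}$$

Indeed, for $0<\lambda_x<\infty$ the integral over $x$ is a convolution of normal densities with variances $t_x$ and $1/\lambda_x$. For $\lambda_x=0$ the integral is constant, and for $\lambda_x=\infty$ we have $x=0$ in (7).

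The product of (7) and (8) over the non-colliders and of (9) over the colliders is $e^{-Q/2}$, with $Q$ given by (1), (5) and (6). □

## 6 The main theorem

**Theorem 1.** *Let $G$ be a singly connected Gaussian DAG, let $A\ne C$ be vertices, and let $Z^{(1)},Z^{(2)}\subseteq\mathcal Z$. If $Z^{(1)}\prec Z^{(2)}$, or more generally if (2) holds, then*

$$\rho^2_{AC|Z^{(1)}}\le\rho^2_{AC|Z^{(2)}}.$$

*Proof.* If $Z^{(1)}$ contains some $y_j$, the left side is zero by d-separation. So assume it contains none. Then by (2) neither does $Z^{(2)}$, since such a vertex has class $nc$ and route $\{y_j\}$. Lemma 5.2 thus applies to both sets. We mark their parameters by superscripts.

The relations (2) hold within each block. For $z\in D_x$ this is because $R(z)\subseteq D_x$. For $z\in U_x$ we have $R(z)\subseteq U_x\cup\{x\}$, and $x$ cannot be the vertex that screens $z$: if $x$ belongs to either set then it is a collider, so it has class $c\text{-}nc$, whereas $z$ does not.

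Applying Lemma 5.1 in each block, we read off from (2), (3) and (4) that

$$\begin{array}{c|ccc} & d(x)=0 & d(x)=1 & d(x)=2\\ \hline U_x & t_x^{(1)}\le t_x^{(2)} & t_x^{(1)}\ge t_x^{(2)} & t_x^{(1)}\ge t_x^{(2)}\\ D_x & \lambda_x^{(1)}\ge\lambda_x^{(2)} & \lambda_x^{(1)}\ge\lambda_x^{(2)} & \lambda_x^{(1)}\le\lambda_x^{(2)}\end{array}$$

By (5) and (6), $g_j^{(1)}\ge g_j^{(2)}$ and $r_j^{(1)}\ge r_j^{(2)}$ for all $j$. Lemma 3.1 gives the result. □

This contains Theorems 1–4 of [3], together with their extension to sets with unequal numbers of nearest vertices.

## 7 Multiply connected DAGs

The ordering can fail when $A$ and $C$ are joined by a second path, as the numerical examples in [3] and [2] show. Here is an exact example of the same kind. Take $A\to X\leftarrow C$ and $X\to Y\to W$ with all parameters equal to 1, and add an edge $A\to C$ with coefficient $b$. The conditional density of $(A,C)$ is proportional to $e^{-Q/2}$ with

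$$Q=A^2+(C-bA)^2+(A+C)^2/r,$$

where $r=2$ given $Y=0$ and $r=3$ given $W=0$. The cross term vanishes exactly when $b=1/r$. Hence $0=\rho^2_{AC|Y}<\rho^2_{AC|W}$ for $b=1/2$, while $0=\rho^2_{AC|W}<\rho^2_{AC|Y}$ for $b=1/3$.

## 8 Discussion

The ladder explains the cases that [3] calls anomalous. If $x$ has a parent on $\pi$, then $t_x$ is part of a resistance, so observations in $U_x$ can only strengthen the dependence. When $d(x)=1$, observing $x$ itself acts on a different parameter: it makes the conductance $\lambda_x$ infinite and grounds the line. Thus dependence can grow as the conditioning vertex approaches $x$ from above, and yet vanish when it reaches $x$.

Chaudhuri and Richardson suggested that an ordering comparing more pairs of sets might exist. Relation (2), which omits condition (b), is one such ordering. Moreover, Lemma 5.2 does not require $Z\subseteq\mathcal Z$. Any two sets avoiding the $y_j$ are therefore comparable whenever their local quantities (4) satisfy the inequalities in the proof of Theorem 1.

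## 9 Appendix

**Proof of Lemma 3.1.** If $r_j=\infty$, the density is a function of $y_0,\dots,y_{j-1}$ times a function of $y_j,\dots,y_m$, so $y_0$ and $y_m$ are independent.

Suppose all $r_j$ are finite. Write $Q=y^TKy$ with $K$ symmetric, and let $h_j=\sigma_{y_jy_m}$. Then $h$ is the last column of $K^{-1}$, so $(Kh)_i=0$ for $0\le i<m$. Explicitly,

$$\frac{h_{i+1}-h_i}{r_{i+1}}=\frac{h_i-h_{i-1}}{r_i}+g_ih_i ,$$

where the first term on the right is absent for $i=0$. Summing over $i<j$ gives

$$h_j=h_{j-1}+r_j\sum_{i<j}g_ih_i,\qquad 1\le j\le m.$$

By induction, each $h_j$ is $h_0$ times a polynomial in $(r,g)$ with nonnegative coefficients and constant term 1. Calling the last of these polynomials $H$, we have

$$\sigma_{y_my_m}=H\,\sigma_{y_0y_m}.$$

Reading the ladder backwards gives another such polynomial $\tilde H$ with

$$\sigma_{y_0y_0}=\tilde H\,\sigma_{y_0y_m}.$$

Multiplying these two equations yields $1/\rho^2_{y_0y_m}=H\tilde H$. □

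## References

[1] S. Chaudhuri. *Using the Structure of d-Connecting Paths as a Qualitative Measure of the Strength of Dependence.* PhD thesis, University of Washington, 2005.

[2] S. Chaudhuri. Qualitative inequalities for squared partial correlations of a Gaussian random vector. *Annals of the Institute of Statistical Mathematics*, 66:345–367, 2014. arXiv:1503.03879.

[3] S. Chaudhuri and T. Richardson. Using the structure of d-connecting paths as a qualitative measure of the strength of dependence. In *Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence*, 116–123, 2003. arXiv:1212.2469.

[4] S. Chaudhuri and G. L. Tan. On qualitative comparison of partial regression coefficients for Gaussian graphical Markov models. In *Algebraic Methods in Statistics and Probability II*, Contemporary Mathematics, AMS, 2010.

[5] S. L. Lauritzen. *Graphical Models.* Oxford University Press, 1996.

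[6] Ong. *Model Selection for Graphical Markov Models.* PhD thesis, 2014. Cited in [7].

[7] J. M. Peña. Factorization of the partial covariance in singly-connected path diagrams. In *Proceedings of the Second Conference on Causal Learning and Reasoning*, PMLR 213:814–849, 2023. arXiv:2002.05226.

[8] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[9] P. O. Vontobel, D. Lippuner and H.-A. Loeliger. Kalman filtering, factor graphs and electrical networks. In *Proceedings of the International Symposium on Mathematical Theory of Networks and Systems*, 2002.
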